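\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\tO}{\widetilde O}

\title{Macroscopic description of a genetic algorithm with rank selection\\
and optimization of spherical spin glasses in $\tO(\sqrt d)$ generations}
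\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite-population genetic algorithm on $\R^d$ with linear rank selection, midpoint crossover and geometrically cooled Gaussian mutation, started from a single point. The population size and the number of generations are both $\sqrt d$ times a power of $\log d$. The objective is any function that is bounded, together with four derivatives, uniformly in $d$. It need not be convex or separable. We prove that, for large $d$, the population stays close to a Gaussian local equilibrium, and that its mean spends almost all of the run at approximate local minimizers of the correspondingly smoothed objective. A comparison principle then bounds the final objective value. On every finite mixture of spherical spin glasses without external field, with the constraint imposed by a fixed penalty, the algorithm reaches the threshold $-\int_0^1\sqrt{\nu''(q)}\,dq$ to any fixed accuracy. When $(\nu'')^{-1/2}$ is concave, this value is the global minimum. The $\tO(d)$ comparisons used are optimal up to logarithms, and without crossover a population of polynomial size needs $\Omega(d/\log d)$ generations to produce a comparable individual.
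\end{abstract}

\tableofcontents

\section{Introduction}

Metaheuristics are meant for objective functions with many variables and many local minima, about which little is known except how to compare two candidate solutions. Genetic algorithms (GA) \cite{holland} address such problems by evolving a population through selection, crossover and mutation. A theory of these methods should tell us what a population of moderate size achieves on a rugged landscape in high dimension, and what crossover contributes.

Statistical physics provides a language for this question. Borghi and Pareschi \cite{BP} described real-valued GA by a kinetic equation of Boltzmann type. They proved that, under sufficiently strong Boltzmann selection, the mean of the infinite-population model approaches the global minimizer. Their argument rests on the mass that mutation places near the minimizer. The bound on this mass degenerates with the dimension, and crossover plays no role in it. They left open the analysis of rank selection and of finite populations. Finite-population estimates have since appeared in \cite{borghi,malo}, and \cite{borghi} again lists rank selection as an open problem. For consensus-based methods, the dependence on the dimension has been improved for separable objectives \cite{BRV}. For GA on bit strings, polynomial running times are known on structured test functions \cite{CDEL}.

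Statistical physics also provides a benchmark. A mixed spherical spin glass is a Gaussian random polynomial on the sphere, determined by a covariance function $\nu$. Subag \cite{subag} designed a Hessian-based algorithm that reaches the energy
\[
-\ALG(\nu):=-\int_0^1\sqrt{\nu''(q)}\,dq .
\]
Huang and Sellke \cite{HS1,HS2} proved that no algorithm with dimension-free Lipschitz dependence on the coefficients does better. Less is known about general-purpose dynamics. Low-temperature Langevin dynamics reaches the threshold for homogeneous polynomials \cite{sellke}. For mixtures the bounds in \cite{sellke} do not match, and physics calculations indicate that relaxation can stop strictly above the threshold \cite{LCLR}.

In this work we show that the GA of \cite{BP}, with rank selection, midpoint crossover, non-overlapping generations and slow mutation cooling, reaches the threshold for every finite mixture without external field (Theorem~\ref{t:glass} and Table~\ref{tab}). It uses $\tO(\sqrt d)$ individuals and $\tO(\sqrt d)$ generations, where $\tO$ hides a large fixed power of $\log d$. The parameters of the algorithm depend only on $d$, and the spherical constraint enters through a fixed penalty.

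This follows from a general result, Theorem~\ref{t:main}, which holds in large dimension for every objective with dimension-free $C^4$ bounds. The population forms a Gaussian cloud whose squared radius $s$ is set by the mutation strength. Selection moves the centre of the cloud down the objective smoothed at scale $s$, and the fluctuations of the finite population drive it away from saddle points. As $s$ decreases, the smoothed value falls at a rate given by the mean curvature at the current local minimizer. Selection is not assumed to be weak, and the nonlinear part of the objective may dominate the differences between individuals.

Parts of this picture are classical. The gradient law for a population mean goes back to Lande \cite{lande}. For a rigorous study of the one-dimensional, infinite-population model under weak selection, see \cite{raoul}. Speed-ups from recombination, including the time scale $\sqrt d$, were predicted for simple objectives under Gaussian approximations \cite{MSV,beyer}. Minimizing less and less smoothed objectives is known as graduated optimization \cite{HLS}. The difficulty here is to justify the picture for a strongly selected population with far fewer individuals than dimensions, over a diverging number of generations.

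Section~\ref{sec:2} defines the algorithm and studies its pedigree. Section~\ref{sec:3} establishes the local equilibrium and the law of motion of the mean. The general convergence theorem is proved in Section~\ref{sec:4} and applied to spin glasses in Section~\ref{sec:5}. Section~\ref{sec:6} lists some open questions.

\begin{table}[tb]
\caption{Methods proved to reach $-\ALG(\nu)$, for finite mixtures without external field}
\label{tab}
\begin{center}
\begin{tabular}{l|l|l}
\hline\hline
{\bf Algorithm} & {\bf Information used} & {\bf Mixtures}\\
\hline\hline
Hessian descent \cite{subag} & gradients and Hessians & all\\
Message passing \cite{HS3} & gradients & all\\
Langevin dynamics \cite{sellke} & gradients & $\nu(q)=q^p$\\
GA with rank selection (Theorem~\ref{t:glass}) & pairwise comparisons & all\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{A probabilistic description of the algorithm}\label{sec:2}

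We wish to minimize a function $\E:\R^d\to\R$. We write $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{assumption}\label{asm}
$\E\in C^4(\R^d)$, and for some $L\ge1$ we have $|\E|\le L$ and $\|\nabla^p\E\|\le L$ on $\R^d$ for $p=1,\dots,4$.
\end{assumption}

The constant $L$ stays fixed as $d$ grows. For a function $\psi$ and $s\ge0$, set
\[
\psi_s(m):=\EE\,\psi\big(m+\sqrt{s/d}\,Z\big),\qquad Z\sim\mathcal N(0,I_d).
\]
We shall use the elementary facts
\begin{equation}\label{eq:heat}
\partial_s\E_s=\frac{1}{2d}\Delta\E_s,\qquad
|\psi_s-\psi_{s'}|\le \operatorname{Lip}(\psi)\,|\sqrt s-\sqrt{s'}| .
\end{equation}

\subsection{Rank selection as a tournament}

Generation $k$ consists of $X^{(k)}_1,\dots,X^{(k)}_N\in\R^d$, and its mean is $m_k$. In a \emph{tournament}, an ordered pair $(i,i')$ of contestants is drawn with probability $(1+\mathbf 1_{i=i'})/(N(N+1))$. The contestant with the smaller value of $\E$ wins, and a tie goes to the first one. If the values are distinct, the $r$-th worst individual wins with probability $2r/(N(N+1))$. This is exactly the Rank Selection of \cite{BP}. Each contestant is uniformly distributed, so no individual wins with probability larger than $2/N$.

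We start from $X^{(0)}_i=0$ for all $i$. Every child has two parents $a(i),a_*(i)$, the winners of two tournaments of its own, and
\begin{equation}\label{eq:GA}
X^{(k+1)}_i=\tfrac12\big(X^{(k)}_{a(i)}+X^{(k)}_{a_*(i)}\big)+\sigma_k\,\xi^{(k)}_i,
\qquad \xi^{(k)}_i\sim\mathcal N(0,I_d),\quad 0\le k<K .
\end{equation}
All draws of contestants and all mutations are independent. Those used to produce generations $1,\dots,k$ generate the $\sigma$-field $\F_k$. In the notation of \cite{BP}, this is the case $\tau=1$, $\gamma=(\frac12,\dots,\frac12)$.

For a sufficiently large fixed integer $b$, the parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=\lceil(\log d)^2\rceil,\qquad T=\ell^{\,b},\qquad K=T^6\lceil\sqrt d\,\rceil,\qquad N=T^7\lceil\sqrt d\,\rceil,\\
s_k=\ell^{-k/K},\qquad d\sigma_k^2=s_{k+1}-s_k/2 .
\end{gathered}
\end{equation}
Thus $\sigma_k$ decreases geometrically. For large $d$ we have $N\le d$ and $1/(3\ell)\le d\sigma_k^2\le1/2$.

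\medskip
\textbf{Conventions.} Throughout, $d$ is sufficiently large in terms of $L$, $b$ and a tolerance $\delta$ introduced in Section~\ref{sec:4}. The letters $C,c$ denote positive absolute constants. We write $A\lesssim B$ if $A\le\ell^CB$, and $A=\tO(B)$ if $|A|\lesssim B$. The exponent $C$ never depends on $b$, so powers of $T$ are always displayed. Factors depending on $L$ and $\delta$ are absorbed into a power of $\ell$. A quantity is \emph{negligible} if it decays faster than every power of $d$. The individuals, the mutations and the pedigree matrices below have polynomially bounded moments. By the Cauchy--Schwarz inequality, events of negligible probability can therefore be ignored in our expectations.

\subsection{The pedigree}

Regard $X^{(k)}$ and $\xi^{(k)}$ as $N\times d$ matrices. Let $P_k$ be the stochastic matrix whose $i$-th row is $\frac12(e_{a(i)}+e_{a_*(i)})$. Put $P_{j,n}=P_{n-1}\cdots P_j$ and $P_{j,j}=I$. Then
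\begin{equation}\label{eq:duhamel}
X^{(n)}=P_{k,n}X^{(k)}+\sum_{j=k}^{n-1}\sigma_jP_{j+1,n}\,\xi^{(j)} .
\end{equation}
For an array $y=(y_1,\dots,y_N)$ with entries in a Euclidean space, let
\[
m[y]=\frac1N\sum_iy_i,\qquad \Var[y]=\frac1N\sum_i|y_i-m[y]|^2,\qquad \|y\|_4^4=\frac1N\sum_i|y_i|^4 .
\]
Selection can at most double a variance, and crossover halves it. The next lemma shows that this borderline balance tips towards contraction, whatever the objective is.

\begin{lemma}\label{l:blend}
There is an absolute constant $\theta\in(0,1)$ such that, for every $\F_j$-measurable array $y$, the arrays $y^{(r)}=P_{j,j+r}\,y$ satisfy
\[
\EE\Big[\Var[y^{(r)}]+\big|m[y^{(r+1)}]-m[y^{(r)}]\big|^2\,\Big|\,\F_j\Big]\le C\theta^{2r}\|y\|_4^2 .
\]
\end{lemma}

\begin{proof}
Consider one step $y\mapsto y'$, conditionally on the past. Put $V=\Var[y]$ and $U^2=N^{-2}\sum_{i,i'}|y_i-y_{i'}|^4$, and define $V',U'$ likewise. We may assume $m[y]=0$ and $V>0$. Then $U\ge\|y\|_4^2\ge V$.

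Let $W$ and $W^-$ be the entries of $y$ at the winner and the loser of a tournament. Then $\EE|W|^2+\EE|W^-|^2=2V$. By the Paley--Zygmund inequality, a fraction $p\ge V^2/(4U^2)$ of the entries satisfy $|y_i|^2\ge V/2$. Both contestants are among these with probability at least $p^2$. Hence
\begin{equation}\label{eq:V}
\EE V'\le\EE|y_1'-\EE y_1'|^2\le\tfrac12\EE|W|^2\le V-\frac{V^5}{64\,U^4}.
\end{equation}
The difference of two distinct children is $\frac12(Y+Y_*)$. Here $Y,Y_*$ are independent copies of the difference of two independent winners. They are symmetric, with $\EE|Y|^4\le4U^2$ and $\EE|Y|^2\le4V$. Therefore
\[
\EE U'^2\le\tfrac1{16}\big(2\EE|Y|^4+6(\EE|Y|^2)^2\big)\le\tfrac12U^2+6V^2,
\qquad\text{so}\qquad \EE U'\le\tfrac34U+\tfrac52V .
\]
Let $\epsilon=10^{-8}$. The expected decrease of $V+\epsilon U$ is at least $\epsilon U/8$ if $U\ge20V$, and at least $\epsilon V$ if $U\le20V$. In both cases it is at least $c(V+\epsilon U)$. Iterating gives the bound on the variance. Finally, $\EE|m[y']|^2\le\EE|W|^2\le2V$ by convexity.
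\end{proof}

We call generation $k$ \emph{regular} if $\|X^{(k)}-\mathbf 1m_k^\top\|\le\ell^5$.

\begin{lemma}\label{l:op}
For every $k$, conditionally on $\F_k$ and outside an event of negligible probability,
\[
\|P_{j,n}\|\le\ell^3\qquad\text{for all } k\le j\le n\le K .
\]
Moreover, outside an event of negligible probability, all generations are regular.
\end{lemma}

\begin{proof}
Fix $j$ and a non-empty set $A\subset\{1,\dots,N\}$. Let $y^{(r)}=P_{j,j+r}\mathbf 1_A\in[0,1]^N$, and let $c_r=\EE[y^{(r+1)}_1|\F_{j+r}]$. Define
\[
Z_0=|A|,\qquad Z_{r+1}=\sum_i\big(y_i^{(r+1)}-c_r\big)^2 .
\]
Note that $N\Var[y^{(r)}]\le Z_r$. Given $\F_{j+r}$, the variable $Z_{r+1}$ is a sum of independent $[0,1]$-valued terms. Its mean is at most $Z_r$ by \eqref{eq:V}. Thus
\[
\EE[e^{\lambda Z_{r+1}}|\F_{j+r}]\le\exp\big((e^\lambda-1)Z_r\big),\qquad\lambda\ge0 .
\]
Since $e^\lambda-1\le(1+1/\ell)\lambda$ for $0\le\lambda\le1/\ell$, iteration gives $\EE[e^{Z_r/(e\ell)}|\F_j]\le e^{|A|/\ell}$ for $r\le\ell$. So $Z_r>9\ell^2|A|$ has conditional probability at most $e^{-3\ell|A|}$. There are at most $N^p$ sets of size $p$. Hence, outside a negligible event, $Z_r\le9\ell^2|A|$ for all $A$, all $j\ge k$ and all $r\le\ell$. We also have
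\[
\sqrt N\,\big|m[y^{(r+1)}]-m[y^{(r)}]\big|\le\sqrt{Z_{r+1}}+\sqrt{2Z_r},\qquad \sqrt N\,m[y^{(0)}]\le\sqrt{|A|}.
\]
It follows that $|P_{j,j+r}\mathbf 1_A|\le C\ell^2\sqrt{|A|}$.

A unit vector with ordered entries $x_1\ge\dots\ge x_N\ge x_{N+1}:=0$ equals $\sum_p(x_p-x_{p+1})\mathbf 1_{\{1,\dots,p\}}$, and
\[
\sum_p(x_p-x_{p+1})\sqrt p\le\sum_px_p/\sqrt p\le C\sqrt{\log N}.
\]
Reordering and splitting into positive and negative parts, we get $\|P_{j,j+r}\|\le\ell^3/2$ for $r\le\ell$. For $n>j+\ell$, apply Lemma~\ref{l:blend} with $y_i=e_i\in\R^N$. It gives $\EE[\|P_{j,n}-P_{j,j+\ell}\|_F^2|\F_j]\le CN\theta^{2\ell}$, which is negligible. This proves the first claim.

For the second claim, use \eqref{eq:duhamel} with $k=0$. Since $N\le d$, we have $\sigma_j\|\xi^{(j)}\|\le3$ for all $j$ outside a negligible event. The last $\ell$ terms of the sum then have total norm at most $3\ell^4$. After centring, the other terms have negligible Frobenius norm in $L^2$, by Lemma~\ref{l:blend}.
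\end{proof}

The contribution of the mutations of step $j$ to the mean of generation $n$ is
\[
M_{j,n}:=\sigma_j\,m[P_{j+1,n}\xi^{(j)}]\quad(n>j),\qquad M_{j,j}:=0 .
\]
Thus $m_n=\sum_{j<n}M_{j,n}$. This decomposition is familiar from the theory of long-term genetic contributions \cite{WBV}. The two lemmas give, for $n\ge j$ and every $\F_j$-measurable vector $v$,
\begin{gather}
\|M_{j,n}\|_{L^2}\lesssim N^{-1/2},\qquad \|M_{j,n+1}-M_{j,n}\|_{L^2}\le C\theta^{n-j},\label{eq:M1}\\
\EE\big[\,|\langle v,M_{j,n+1}-M_{j,n}\rangle|\,\big|\,\F_j\big]\le C\theta^{n-j}|v|/\sqrt d .\label{eq:M2}
\end{gather}
The first bound follows from $|m[P\xi]|\le\|P\|\|\xi\|/\sqrt N$. The other two are Lemma~\ref{l:blend} for $y_i=\sigma_j\xi_i^{(j)}$ and $y_i=\sigma_j\langle v,\xi^{(j)}_i\rangle$, the case $n=j$ being immediate.

\section{A macroscopic description}\label{sec:3}

In kinetic theory, one derives macroscopic equations by identifying the local equilibria and then following the conserved quantities. Here the equilibria are Gaussian, and the quantity conserved on average by crossover and mutation is the mean.

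\subsection{Local equilibrium}

If the pedigree were independent of the mutations, the population would be conditionally Gaussian by \eqref{eq:duhamel}. Selection destroys this independence, but each tournament reveals only one bit. We therefore keep the true pedigree and modify the mutations slightly. The tool is Talagrand's inequality \cite{talagrand}: for the standard Gaussian measure $\gamma$ in any dimension and every probability measure $\mu$, one has $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\,|\,\gamma)$.

\begin{proposition}\label{p:eq}
Condition on $\F_k$, and assume that generation $k$ is regular. Let $n\le K$ and $\ell\le n-k\le3T$. Let $\G$ be generated by the parent indices of steps $k,\dots,n-1$. On an extension of the probability space,
\[
X^{(n)}_i=z+G_i+R_i ,
\]
where $z$ is $\G$-measurable. Given $\G$, the $G_i$ are jointly centred Gaussian with $\EE[G_iG_{i'}^\top|\G]=\Gamma_{ii'}I_d/d$. With $\bar\Gamma=N^{-2}\sum_{i,i'}\Gamma_{ii'}$, we have
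\begin{gather*}
\EE|z-m_k|^2\lesssim\frac1N,\qquad \EE\frac1N\sum_i|R_i|^2\lesssim\frac{T^2}d,\qquad \EE\frac1N\sum_i|\Gamma_{ii}-s_n|\lesssim\frac{T^2}N,\\
\bar\Gamma\ge\frac{n-k}{3\ell N},\qquad\EE\bar\Gamma\lesssim\frac TN .
\end{gather*}
\end{proposition}

\begin{proof}
Let $\xi=(\xi^{(k)},\dots,\xi^{(n-1)})$. The joint law of the parent indices and $\xi$ has density at most $2^{2N(n-k)}$ with respect to the product of the uniform and standard Gaussian measures. By the chain rule for relative entropy, $\EE\,\mathrm{KL}(\operatorname{Law}(\xi|\G)\,|\,\gamma)\le6NT$. Apply Talagrand's inequality on each of the finitely many atoms of $\G$. This yields a standard Gaussian array $\bar\xi$, independent of $\G$, with $\EE|\xi-\bar\xi|^2\le12NT$. Set
\[
z=m[P_{k,n}X^{(k)}],\qquad G=\sum_{j=k}^{n-1}\sigma_jP_{j+1,n}\bar\xi^{(j)},\qquad
\Gamma=\sum_{j=k}^{n-1}d\sigma_j^2\,P_{j+1,n}P_{j+1,n}^\top .
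\]
By Lemma~\ref{l:op}, outside a negligible event we have $\|\Gamma\|\lesssim T$ and $|z-m_k|\le\ell^8/\sqrt N$. By \eqref{eq:duhamel},
\[
\frac1N\sum_i|R_i|^2\le2\Var[P_{k,n}X^{(k)}]+\frac{2\|\Gamma\|}{Nd}\,|\xi-\bar\xi|^2 .
\]
The first term has negligible expectation by Lemma~\ref{l:blend} and regularity. This gives the bound on $R$. Next, $\bar\Gamma\le\|\Gamma\|/N$. The average row of a stochastic matrix has squared norm at least $1/N$, which gives the lower bound on $\bar\Gamma$.

It remains to estimate the diagonal. By induction, each row of $P_{j,j+r}$ has squared norm at least $2^{-r}$. Let $\varepsilon_r\ge0$ be the average excess over $2^{-r}$. A row of $P_{j,j+r+1}$ is the midpoint of two independently selected rows of $P_{j,j+r}$, and the selection probabilities are at most $2/N$. Expanding the square gives
\[
\EE[\varepsilon_{r+1}|\F_{j+r}]\le\tfrac12\cdot2\varepsilon_r+2\|P_{j,j+r}\|^2/N .
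\]
Hence $\EE\varepsilon_r\lesssim r/N$. The claim follows because $\sum_{j=k}^{n-1}d\sigma_j^2\,2^{-(n-j-1)}=s_n-2^{-(n-k)}s_k$.
\end{proof}

We record three consequences, in the setting of the proposition. Let $I,I'$ be uniform indices, independent of each other and of the run. Let $\psi$ be $1$-Lipschitz, possibly depending on $\F_k$. Write $G_I=\sqrt{\Gamma_{II}/d}\,Z$, compare it with $\sqrt{s_n/d}\,Z$, and use the Gaussian Poincar\'e inequality. This gives $\EE|\psi(X_I^{(n)})-\psi_{s_n}(z)|\lesssim T/\sqrt d$. Together with \eqref{eq:heat} and $s_k-s_n\lesssim T/K$, we obtain
\begin{gather}
\EE\big|\E(X_I^{(n)})-\E(X_{I'}^{(n)})\big|\lesssim T/\sqrt d,\label{eq:spread}\\
\EE\big|\psi(X_I^{(n)})-\psi_{s_k}(m_k)\big|\le d^{-1/5}.\label{eq:conc}
\end{gather}
For $n=k+T$, the increment $u_k:=m_{k+T}-m_k$ satisfies
\begin{equation}\label{eq:incr}
u_k=(z-m_k)+m[G]+m[R],\qquad \EE|u_k|^2\lesssim T/N .
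\end{equation}
By Lemma~\ref{l:op}, the last bound also holds without conditioning.

\subsection{The response to selection}

We now compute the lasting effect of one round of mutations on the mean. Rank selection reacts to arbitrarily small differences of the objective, so we need to measure how far the landscape is from being flat. Define
\[
\omega_s(m):=\Big(|\nabla\E_s(m)|^2+\tfrac1d\|\nabla^2\E_s(m)\|_F^2\Big)^{1/2}\le2L,
\qquad r_0:=\Big\lfloor\frac{\log_2d}{100}\Big\rfloor .
\]
We use two facts about a $C^2$ function $F$ of a standard Gaussian vector, with bounded first and second derivatives:
\begin{equation}\label{eq:gauss}
\Var F\ge|\EE\nabla F|^2+\tfrac12\|\EE\nabla^2F\|_F^2,\qquad
d_{TV}\big(F,\mathcal N(\EE F,\Var F)\big)\le\frac{C\sup|\nabla F|\,\sup\|\nabla^2F\|}{\Var F}.
\end{equation}
The first comes from the Hermite expansion. The second is Chatterjee's second-order Poincar\'e inequality \cite{chatterjee}.

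\begin{proposition}\label{p:resp}
Assume that generation $k$ is regular, that $\ell\le j-k\le2T$ and that $j+r_0<K$. Put
\[
g=\nabla\E_{s_k}(m_k),\qquad\omega=\omega_{s_k}(m_k),\qquad\rho=\sqrt d\;\EE[M_{j,j+1+r_0}|\F_k].
\]
There is an $\F_k$-measurable number $a\gtrsim1/T$ such that
\[
\omega\,|\rho+a\,g|\lesssim d^{-1/100}.
\]
\end{proposition}

\begin{proof}
We condition on $\F_k$ throughout. By \eqref{eq:M2}, $|\rho|\le C$. If $\omega<d^{-1/100}$, we may therefore take $a=1$. Assume from now on that $\omega\ge d^{-1/100}$. Put $\varsigma=\sqrt d\,\sigma_j$ and $\zeta=d^{-1/10}$.

\smallskip
\emph{Step 1: a candidate lineage.} Call generation $j+1+r$ level $r$. Pick a uniform individual $i_{r_0}$ at level $r_0$. Given $i_{r+1}$, pick one of its two tournaments uniformly, and then one of the two seats in that tournament uniformly. Let $i_r$ be the contestant in this seat, and let $o_r$ be its opponent. These indices are determined by the draws of contestants and the auxiliary choices. The pair $(i_r,o_r)$ has the law of a tournament pair and is independent of $\F_{j+1+r}$.

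Let $S$ be the indicator that all $r_0$ chosen seats win. Averaging over the auxiliary choices gives, for every array $y$ determined by the run,
\begin{equation}\label{eq:lineage}
\EE\,m[P_{j+1,j+1+r_0}\,y]=2^{r_0}\,\EE[S\,y_{i_0}] .
\end{equation}
Now trace back from $i_{r_0}$ all four contestants of each individual, down to level $0$, as in the interaction graphs of \cite{GM}. Let $\mathcal T$ be the event that no index is repeated within a level. It depends only on $i_{r_0}$ and the draws of steps after $j$, and $\PP(\mathcal T^c)\le C16^{r_0}/N\le d^{-2/5}$.

\smallskip
\emph{Step 2: near ties are rare.} Write $X_{i_r},X_{o_r}$ for the two individuals at level $r<r_0$, and define the margin
\[
D_r=\sqrt d\,\big(\E(X_{o_r})-\E(X_{i_r})\big).
\]
We claim that
\begin{equation}\label{eq:ties}
\PP(|D_r|\le\zeta)\lesssim d^{-9/100}.
\end{equation}
Write $X_{i_r}=x+\sigma\xi$, where $x$ is the midpoint of its parents. Let $F(\xi)=\sqrt d\,\E(x+\sigma\xi)$. Then $|\nabla F|\le L$ and $\|\nabla^2F\|\le L/\sqrt d$. The function
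\[
\psi=\omega^{-1}\Big(\langle g,\nabla\E\rangle+\tfrac1d\tr\big(\nabla^2\E_{s_k}(m_k)\,\nabla^2\E\big)\Big)
\]
is $2L$-Lipschitz, and $\psi_{s_k}(m_k)=\omega$. By \eqref{eq:conc}, we have $\EE[\psi(X_{i_r})|x]\ge\omega/2$ except with probability $\tO(d^{-1/5}/\omega)$. When this holds, the Cauchy--Schwarz inequality and the first part of \eqref{eq:gauss} give $\Var(F|x)\gtrsim\omega^2$. If $i_r\ne o_r$, then $\xi$ is independent of $(x,X_{o_r})$. The second part of \eqref{eq:gauss} now yields
\[
\PP(|D_r|\le\zeta)\lesssim\frac\zeta\omega+\frac1{\omega^2\sqrt d}+\frac{d^{-1/5}}\omega+\frac1N ,
\]
which proves \eqref{eq:ties}.

\smallskip
\emph{Step 3: resampling one coordinate.} Fix a unit vector $v$, and let $t=\langle v,\xi^{(j)}_{i_0}\rangle$. Replace this coordinate by an independent standard Gaussian $t'$, keep all other randomness, and let $S'$ be the new value of $S$. The pairs $(t,S)$ and $(t',S')$ are exchangeable, so $\EE[SS'(t-t')]=0$. Also $\EE[St']=0$. By \eqref{eq:lineage},
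\begin{equation}\label{eq:exch}
\langle\rho,v\rangle=\varsigma\,2^{r_0}\,\EE[St]=\varsigma\,2^{r_0}\,\EE\big[S(1-S')(t-t')\big].
\end{equation}
On $\mathcal T$, the resampling changes neither the opponents nor the mates along the lineage. Suppose that the chosen seats below level $r$ win in both runs. Then $X_{i_r}$ is shifted by $2^{-r}\sigma_j(t'-t)v$. By Taylor's formula, this shift turns $D_r$ into
\begin{equation}\label{eq:margin}
D_r+2^{-r}\varsigma\,(t-t')\langle g,v\rangle+\mathrm{err}_r,
\end{equation}
where
\[
|\mathrm{err}_r|\le|t-t'|\,|\langle\nabla\E(X_{i_r})-g,v\rangle|+L(t-t')^2/\sqrt d .
\]
Let $\Omega$ be the event that $\mathcal T$ holds, that $|t|,|t'|\le\log d$, and that for all $r<r_0$ the last bound is at most $\zeta$ while $|D_r|>\zeta$. By \eqref{eq:ties}, and by \eqref{eq:conc} for $\langle\nabla\E,v\rangle$, we have $\PP(\Omega^c)\lesssim d^{-9/100}$. Hence $\Omega^c$ contributes $\tO(d^{-8/100})$ to \eqref{eq:exch}.

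On $\Omega$, induction on $r$ in \eqref{eq:margin} shows that $S(1-S')=0$ whenever $(t-t')\langle g,v\rangle\ge0$. In particular,
\begin{equation}\label{eq:perp}
|\langle\rho,v\rangle|\lesssim d^{-8/100}\qquad\text{for all unit vectors }v\perp g .
\end{equation}
If $g=0$, we are done. Otherwise take $v=-g/|g|$ and put $\varepsilon=\varsigma|g|-\zeta$. On $\Omega$, the integrand in \eqref{eq:exch} is then non-negative. Moreover, $S'=0$ as soon as $t'\le t-1$ and $D_0<\varepsilon$. Thus
\begin{equation}\label{eq:par1}
\langle\rho,v\rangle\ge\varsigma\,2^{r_0}\,\PP\big(\mathcal T,\ S=1,\ t'\le t-1,\ D_0<\varepsilon\big)-\tO(d^{-8/100}).
\end{equation}

\smallskip
\emph{Step 4: surviving lineages have close contests.} Suppose $\varepsilon>0$. Given $\F_j$, the individuals of level $0$ are independent and identically distributed. Let $\mu$ be the conditional law of $Y_i=\sqrt d\,\E(X^{(j+1)}_i)$, and let $y_0$ be a median of $\mu$. By \eqref{eq:spread}, $\EE|Y_i-y_0|\le A$ for a deterministic $A$ with $L\le A\lesssim T$. For $\lambda\ge1$, call $i$ \emph{typical} if
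\[
\langle v,\xi_i^{(j)}\rangle\ge-\lambda\qquad\text{and}\qquad\mu\big([Y_i,Y_i+\varepsilon)\big)\ge p_0:=\frac{\varepsilon}{3\lambda^2A}.
\]
Cover $[y_0-\lambda A,y_0+\lambda A]$ by at most $3\lambda A/\varepsilon$ half-open intervals of length $\varepsilon$. Within each of them, the points $y$ with $\mu([y,y+\varepsilon))<p_0$ have total mass at most $p_0$. So an individual is atypical with probability at most $3/\lambda$.

Apply \eqref{eq:lineage} and Lemma~\ref{l:blend} to the indicator array $y$ of the atypical individuals:
\[
2^{r_0}\,\PP(S=1,\ i_0\text{ atypical})\le\EE\big[m[y]+C\|y\|_4\big]\le C\lambda^{-1/4}.
\]
Fix an absolute constant $\lambda$ for which this is at most $1/2$. Since $\PP(S=1)=2^{-r_0}$, we get
\[
\PP(\mathcal T,\ S=1,\ i_0\text{ typical})\ge2^{-r_0-2}.
\]

Let $S_1\ge S$ be the indicator that the chosen seats at levels $1,\dots,r_0-1$ win when the chosen tournament at level $0$ is awarded to $i_0$. On $\mathcal T$, neither $S_1$ nor the individual $i_0$ involves the individual $o_0$. Given $\F_j$ and all the randomness except that used to produce $o_0$, the value $Y_{o_0}$ has law $\mu$. Integrating over it and over $t'$ gives
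\[
\PP\big(\mathcal T,\ S_1=1,\ t'\le t-1,\ 0\le D_0<\varepsilon\big)\ge p_0\,\PP(t'\le-\lambda-1)\,2^{-r_0-2}.
\]
On this event $S=1$ unless $D_0=0$, and that case is controlled by \eqref{eq:ties}. Inserting the estimate into \eqref{eq:par1}, we find
\[
-\langle\rho,g\rangle/|g|\ge\ell^{-C}|g|/T-\tO(d^{-8/100}).
\]
If $\varepsilon\le0$, then $|g|\lesssim\zeta$, and the same inequality follows directly from \eqref{eq:par1}. In view of \eqref{eq:perp}, the number $a=\max\{-\langle\rho,g\rangle/|g|^2,\ \ell^{-C}/T\}$ has the required property.
\end{proof}

\subsection{The motion of the mean}

We observe the mean at the times $\K=\{0,T,2T,\dots,K-T\}$, and we write $g_k=\nabla\E_{s_k}(m_k)$. The next result says, in weak form, that the mean performs a gradient descent with random positive step sizes.

\begin{proposition}\label{p:drift}
There are $\F_k$-measurable numbers $h_k\gtrsim d^{-1/2}$, $k\in\K$, with the following property. Let $V:\R^d\times[1/\ell,1]\to\R^d$ be $\beta$-Lipschitz, with $\beta\ge1$ and $|V(m,s)|\lesssim\omega_s(m)$. Then $V_k=V(m_k,s_k)$ satisfies
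\[
\sum_{k\in\K}\EE\langle V_k,u_k\rangle=-\sum_{k\in\K}\EE\big[h_k\langle V_k,g_k\rangle\big]+\tO(\beta\,T^{-3/2}).
\]
\end{proposition}

\begin{proof}
Let $[n]$ be the largest multiple of $T$ not exceeding $n$. The left-hand side equals
\[
\sum_{0\le j\le n<K}\EE\big\langle V_{[n]},M_{j,n+1}-M_{j,n}\big\rangle .
\]
By \eqref{eq:M1}, we may restrict the sum to $\ell\le j<K-\ell$ and $n\le j+\ell$, with an error $\tO(N^{-1/2})$.

Next we replace $V_{[n]}$ by $V_{j^\circ}$, where $j^\circ=[j-\ell]$. The two indices differ only if $j$ is within $\ell$ of a multiple of $T$, and then $[n]=j^\circ+T$. There are $\tO(K/T)$ such pairs $(j,n)$. By \eqref{eq:incr} and \eqref{eq:M1}, each costs $\tO(\beta\sqrt T/N)$. Since $K/N=1/T$, the total cost is $\tO(\beta T^{-3/2})$.

The vector $V_{j^\circ}$ is $\F_j$-measurable. By \eqref{eq:M2}, dropping the terms with $n>j+r_0$ costs $\tO(T^6\theta^{r_0})$. What remains is
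\[
\sum_{\ell\le j<K-\ell}\EE\langle V_{j^\circ},M_{j,j+1+r_0}\rangle .
\]
Let $a_j$ be given by Proposition~\ref{p:resp} with $k=j^\circ$, and put $a_j=1$ if that generation is not regular. Up to $\tO(T^6d^{-1/100})$, the last sum equals $-d^{-1/2}\sum_j\EE[a_j\langle V_{j^\circ},g_{j^\circ}\rangle]$. Set $h_k=d^{-1/2}\sum_{j:\,j^\circ=k}a_j$. This sum has at least $T-2\ell$ terms, so $h_k\gtrsim d^{-1/2}$. All errors other than $\tO(\beta T^{-3/2})$ are bounded by a negative power of $d$.
\end{proof}

\section{Convergence analysis}\label{sec:4}

We now determine the objective value that the algorithm reaches. We use a dimension-free notion of approximate local minimizer, as in \cite{sellke}.

\begin{definition}
Let $\delta\in(0,1)$. A point $m$ is a \emph{$\delta$-minimizer} of $\E_s$ if $|\nabla\E_s(m)|\le\delta$ and $\nabla^2\E_s(m)$ has at most $\delta d$ eigenvalues below $-\delta$.

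An $L$-Lipschitz function $\B:[0,1]\to\R$ is a \emph{$\delta$-barrier} if $\B(1)\ge\E_1(0)$ and, for almost every $s$, every $\delta$-minimizer $m$ of $\E_s$ with $\B(s)\le\E_s(m)\le\B(s)+\delta$ satisfies
\begin{equation}\label{eq:barrier}
\frac1{2d}\Delta\E_s(m)\ge\B'(s).
\end{equation}
\end{definition}

By \eqref{eq:heat}, condition \eqref{eq:barrier} says that, as $s$ decreases, the local minima at the level of the barrier sink at least as fast as the barrier does. Their number and position are not restricted, and they may appear, split or vanish. For example, suppose that $\Delta\E_s\ge2d\,\kappa(s)$ at all $\delta$-minimizers, with $|\kappa|\le L$. Then $\B(s)=\E_1(0)-\int_s^1\kappa$ is a $\delta$-barrier.

\begin{theorem}\label{t:main}
There is an absolute constant $b_0$ such that, for every integer $b\ge b_0$, every $L\ge1$ and every $\delta\in(0,1)$, the following holds for $d\ge d_0(b,L,\delta)$. Let $\E$ satisfy Assumption~\ref{asm}, and run \eqref{eq:GA} from the origin with the parameters \eqref{eq:par}.
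\begin{enumerate}[i)]
\item The expected fraction of times $k\in\K$ at which $m_k$ is not a $\delta$-minimizer of $\E_{s_k}$ is at most $1/\ell$.
\item For every $\delta$-barrier $\B$,
\[
\PP\big(\E(m_K)\le\B(0)+2\delta\big)\ge1-1/\ell .
\]
\item The last generation is concentrated around its mean: $\EE\Var[X^{(K)}]\le3/\ell$.
\end{enumerate}
\end{theorem}

The proof applies Proposition~\ref{p:drift} to the gradients of three functions. The first is $\E_s$ itself, and it shows that $g_k$ is usually very small. The second measures the component of the gradient along directions of negative curvature. Near a saddle point, the fluctuations of the mean increase this function, and the drift cannot compensate. The third function detects crossings of the barrier.

\begin{remark}$\,$
\begin{itemize}
\item No Laplace principle is used, and no individual has to land near the global minimizer by chance. On the other hand, global optimality follows only when there is a barrier that ends near $\min\E$.
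\item Escape from saddle points is known for perturbed gradient descent \cite{jin} and, in dimension-free form, for Langevin dynamics \cite{sellke}. Here the mean is not a Markov process, and its drift is known only in the weak form of Proposition~\ref{p:drift}. This is why we use a test function.
\end{itemize}
\end{remark}

\subsection{Estimates of the time spent away from local minimizers}

Put $\eta=T^{-2}$. We have $|\K|=T^5\lceil\sqrt d\,\rceil$, and \eqref{eq:incr} gives
\begin{equation}\label{eq:qv}
\sum_{k\in\K}\EE|u_k|^2\lesssim K/N=1/T .
\end{equation}

\begin{lemma}\label{l:grad}
We have $\sum_{k\in\K}\EE[h_k|g_k|^2]\lesssim1$ and $|\K|^{-1}\sum_{k\in\K}\PP(|g_k|>\eta)\lesssim1/T$.
\end{lemma}

\begin{proof}
By Taylor's formula and \eqref{eq:heat},
\[
\E_{s_{k+T}}(m_{k+T})-\E_{s_k}(m_k)\le\langle g_k,u_k\rangle+L|u_k|^2+L(s_k-s_{k+T}).
\]
Sum over $k$. The first claim follows from $|\E|\le L$, \eqref{eq:qv} and Proposition~\ref{p:drift} with $V=\nabla\E_s$. Since $h_k\gtrsim d^{-1/2}$, the average of $\EE|g_k|^2$ over $\K$ is $\tO(T^{-5})$. Markov's inequality gives the second claim.
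\end{proof}

\begin{lemma}\label{l:saddle}
Let $\Omega_k$ be the event that generation $k$ is regular, that $|g_k|\le\eta$, and that $\nabla^2\E_{s_k}(m_k)$ has more than $\delta d$ eigenvalues below $-\delta$. Then $|\K|^{-1}\sum_{k\in\K}\PP(\Omega_k)\lesssim T^{-1/2}$.
\end{lemma}

\begin{proof}
Take a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-L,-\delta]$ and is supported in $[-L-1,-\delta/2]$. On $\R^d\times[1/\ell,1]$ define
\[
B=\nabla^2\E_s(m),\qquad Q=\frac{\tr\chi(B)}d\,\chi(B),\qquad y=Q\,\nabla\E_s(m),\qquad\Psi=\Upsilon(y),
\]
where $\Upsilon(y)=\sqrt{\eta^2+|y|^2}$.

Write $\chi(B)=\int\hat\chi(t)e^{\mathrm itB}dt$. Duhamel's formula shows that the first two derivatives of $B\mapsto\chi(B)$ on symmetric matrices are bounded in operator norm, uniformly in $d$. By Assumption~\ref{asm} and \eqref{eq:heat}, the maps $y$ and $\nabla y$ are therefore bounded and Lipschitz in $(m,s)$, with constants $\tO(1)$. Here $\nabla$ acts on $m$. Moreover,
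\begin{equation}\label{eq:dy}
\|\nabla y-QB\|\lesssim|\nabla\E_s(m)| .
\end{equation}
We also have $\|Q\|\le\tr\chi(B)/d\le4\|B\|_F^2/(\delta^2d)\lesssim\omega_s(m)$. Thus $V=\nabla\Psi=(\nabla y)^\top y/\Upsilon(y)$ satisfies the hypotheses of Proposition~\ref{p:drift}, with $\beta\lesssim1/\eta=T^2$.

The matrix $Q^2B$ is negative semidefinite. So \eqref{eq:dy} gives
\[
\langle V_k,g_k\rangle\le\frac{\langle g_k,Q^2Bg_k\rangle}{\Upsilon(y)}+\tO(|g_k|^2)\le\tO(|g_k|^2).
\]
By Proposition~\ref{p:drift} and Lemma~\ref{l:grad}, $\sum_k\EE\langle V_k,u_k\rangle\ge-\tO(T^{1/2})$.

Put $y_k=y(m_k,s_k)$ and $y_k'=y(m_{k+T},s_k)$. By convexity,
\[
\mathcal R_k:=\Upsilon(y_k')-\Upsilon(y_k)-\langle\nabla\Upsilon(y_k),y'_k-y_k\rangle\ge0 .
\]
Since $|\nabla\Upsilon|\le1$, we have
\[
\Psi(m_{k+T},s_{k+T})-\Psi(m_k,s_k)=\langle V_k,u_k\rangle+\mathcal R_k+\tO\big(|u_k|^2+s_k-s_{k+T}\big).
\]
Summing over $k$, and using $0\le\Psi\lesssim1$ and \eqref{eq:qv}, we obtain
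\begin{equation}\label{eq:breg}
\sum_{k\in\K}\EE\mathcal R_k\lesssim T^{1/2}.
\end{equation}

We now bound $\mathcal R_k$ from below on $\Omega_k$. Let $J=QB$, evaluated at $(m_k,s_k)$. On $\Omega_k$ we have $\|J\|\le L$ and $\tr J^2\ge\delta^5d$. Suppose also that $|u_k|\le\eta$. Then $|y_k|,|y_k'|\lesssim\eta$, and $|y_k'-y_k-Ju_k|\lesssim\eta|u_k|$ by \eqref{eq:dy}. Since $\nabla^2\Upsilon\ge\eta^2\Upsilon^{-3}I$, we have $\mathcal R_k\gtrsim|y_k'-y_k|^2/\eta$. Hence
\begin{equation}\label{eq:J}
|Ju_k|^2\lesssim\eta\,\mathcal R_k+\eta^2|u_k|^2\qquad\text{on }\Omega_k\cap\{|u_k|\le\eta\}.
\end{equation}

Condition on $\F_k$, on the event $\Omega_k$, and use \eqref{eq:incr}. Given $\G$, the vector $W=J(z-m_k+m[G])$ is Gaussian, and $\EE[|W|^2|\G]\ge\delta^5\bar\Gamma\gtrsim T/N$. Every Gaussian vector satisfies $\EE|W|^4\le3(\EE|W|^2)^2$. By the Paley--Zygmund inequality, $|W|^2\gtrsim T/N$ with probability at least $1/12$. The events $|m[R]|>d^{-1/3}$ and $|u_k|>\eta$ have probability $o(1)$. So, with conditional probability at least $1/20$, we have both $|Ju_k|^2\gtrsim T/N$ and $|u_k|\le\eta$.

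Take expectations in \eqref{eq:J} and sum over $k$. By \eqref{eq:breg} and \eqref{eq:qv},
\[
\frac TN\sum_{k\in\K}\PP(\Omega_k)\lesssim\eta\,T^{1/2}+\eta^2/T\lesssim T^{-3/2}.
\]
The claim follows because $|\K|\,T/N=1/T$.
\end{proof}

\subsection{Comparison with a barrier and proof of Theorem \ref{t:main}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemmas~\ref{l:op}, \ref{l:grad} and \ref{l:saddle}, the fraction in i) is $\tO(T^{-1/2})$. The hidden power of $\ell$ does not depend on $b$. So this is at most $1/\ell$ if $b_0$ is large enough.

For ii), take a smooth non-decreasing function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[\delta,\infty)$. Let $\Phi(m,s)=\phi(\E_s(m)-\B(s))$, so that $\Phi(m_0,s_0)=0$. The field $V=\nabla\Phi=\phi'\,\nabla\E_s$ is admissible in Proposition~\ref{p:drift} with $\beta\lesssim1$, and $\langle V_k,g_k\rangle\ge0$. With \eqref{eq:qv}, this gives
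\begin{equation}\label{eq:Phi1}
\sum_{k\in\K}\EE\big[\Phi(m_{k+T},s_k)-\Phi(m_k,s_k)\big]\le\tO(1/T).
\end{equation}
For $m=m_{k+T}$, the effect of cooling is
\[
\Phi(m,s_{k+T})-\Phi(m,s_k)=\int_{s_{k+T}}^{s_k}\phi'\big(\E_s(m)-\B(s)\big)\Big(\B'(s)-\frac1{2d}\Delta\E_s(m)\Big)ds .
\]
This is always $\tO(1/|\K|)$. Suppose that $m$ is a $\delta/2$-minimizer of $\E_{s_{k+T}}$. By \eqref{eq:heat}, it is then a $\delta$-minimizer of $\E_s$ on the whole interval of integration. The integral is then non-positive by \eqref{eq:barrier}. By the estimate behind i), used with $\delta/2$, the remaining times form an expected fraction $\tO(T^{-1/2})$.

Adding these contributions to \eqref{eq:Phi1}, we get $\EE\Phi(m_K,s_K)\lesssim T^{-1/2}$. Thus $\E_{s_K}(m_K)\le\B(s_K)+\delta$ with probability at least $1-1/\ell$. Since $s_K=1/\ell$, we have $|\E_{s_K}-\E|+|\B(s_K)-\B(0)|\le2L/\sqrt\ell\le\delta$. This proves ii).

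Finally, apply Proposition~\ref{p:eq} with $k=K-T$ and $n=K$. It gives $\EE\Var[X^{(K)}]\le2s_K+\tO(T^2/N)$, which implies iii).
\end{proof}

\section{Application to spherical spin glasses}\label{sec:5}

Let $\nu(q)=\sum_{p=2}^{p_*}c_p^2q^p$ be a non-zero finite mixture. Let $W^{(p)}$ be independent tensors with independent standard Gaussian entries, and set
\[
H(x)=\frac1{\sqrt d}\sum_{p=2}^{p_*}c_p\langle W^{(p)},x^{\otimes p}\rangle,\qquad\text{so that}\qquad\EE H(x)H(x')=\frac{\nu(\langle x,x'\rangle)}d .
\]
The problem is to minimize $H$ on the unit sphere. Fix a smooth function $\chi_0:\R\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. We run the GA on the penalized objective
\begin{equation}\label{eq:obj}
\E(x)=\chi_0(|x|^2)\Big(H(x)+\Lambda(|x|^2-1)^2\Big)+9\Lambda\big(1-\chi_0(|x|^2)\big).
\end{equation}
This objective does not change during the run. The cutoff only serves to make it bounded.

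\subsection{The algorithmic threshold and the global minimum}

\begin{theorem}\label{t:glass}
Fix $\nu$ as above, an integer $b\ge b_0$, an accuracy $\epsilon>0$ and a constant $\Lambda\ge\Lambda_0(\nu,\epsilon)$. Run \eqref{eq:GA} from the origin on the objective \eqref{eq:obj}, with the parameters \eqref{eq:par}. With probability tending to one as $d\to\infty$,
\[
H\big(m_K/|m_K|\big)\le-\ALG(\nu)+\epsilon ,
\]
and the same bound holds with $X_i^{(K)}$ in place of $m_K$ for a fraction $1-o(1)$ of the individuals. If $(\nu'')^{-1/2}$ is concave on $(0,1]$, then the right-hand side can be replaced by $\min_{|x|=1}H(x)+\epsilon$.
\end{theorem}

The concavity condition describes the models with full replica symmetry breaking considered in \cite{subag}. An example is $\nu(q)=q^2+q^4/16$. The proof uses three facts. The first two hold with probability tending to one.

\begin{enumerate}[(F1)]
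\item For $0\le p\le4$ and all $x$,
\[
\|\nabla^pH(x)\|\le C_\nu(1+|x|)^{p_*},\qquad\tfrac1d\|\nabla^p\Delta H(x)\|\le C_\nu d^{-1/2}(1+|x|)^{p_*}.
\]
Indeed, a net argument shows that a standard Gaussian tensor of fixed order has operator norm $O(\sqrt d)$. Contracting two of its indices gives $\sqrt d$ times another standard Gaussian tensor.
\item For every $\varepsilon>0$ there is $\delta>0$ such that, at every $x$ with $|x|\le2$, the matrix $\nabla^2H(x)$ has at least $2\delta d$ eigenvalues not exceeding $-2\sqrt{\nu''(|x|^2)}+\varepsilon$. This is \cite[Lemma 3]{subag}, applied to the mixture $\nu(4q)$. That lemma concerns the Hessian restricted to $x^\perp$ for $x\ne0$. Our form follows by interlacing and continuity.
\item If $(\nu'')^{-1/2}$ is concave on $(0,1]$, then $\min_{|x|=1}H\to-\ALG(\nu)$ in probability. See \cite[Proposition 2]{CS} and \cite[Proposition 2]{subag}.
\end{enumerate}

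The penalty keeps the individuals near the unit sphere, so their mean satisfies $|m|^2\approx1-s$. Cooling therefore carries the mean from the origin to the sphere. This is the route that Subag's algorithm follows by design. As in \cite{sellke}, local stability then bounds the radial derivative by the edge of the Hessian spectrum.

\begin{proof}[Proof of Theorem~\ref{t:glass}]
Let $\varepsilon\in(0,1/5]$, and take $\delta\le\varepsilon$ as in (F2). Fix a realization of $H$ satisfying (F1) and (F2). Then Assumption~\ref{asm} holds with $L=L(\nu,\Lambda)$, and
\begin{equation}\label{eq:coerc}
\E(x)\ge\Lambda\min\{(|x|^2-1)^2,9\}-C_\nu ,
\end{equation}
after increasing $C_\nu$. The variable $|m+\sqrt{s/d}\,Z|^2$ has mean $|m|^2+s$ and variance $(4s|m|^2+2s^2)/d$. So, for large $\Lambda$ and $d$, the inequality $\E_s(m)\le1$ implies $|m|^2+s\le2$.

In this region, the Gaussian mass outside the ball of radius $2$ is exponentially small. By (F1) and the heat equation, $H_s-H=O(d^{-1/2})$ there, together with two derivatives. Put $\mu=4\Lambda(|m|^2+s-1)$. Uniformly in the region,
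\begin{equation}\label{eq:hess}
\nabla^2\E_s(m)=\nabla^2H(m)+\mu I+8\Lambda mm^\top+o(1),\qquad\frac1d\Delta\E_s(m)=\mu+o(1),
\end{equation}
where the first error is in operator norm. For the same reasons, $\E_1(0)=o(1)$.

Let $m$ be a $\delta$-minimizer of $\E_s$ with $\E_s(m)\le1$. By (F2), \eqref{eq:hess} and rank-one interlacing, more than $\delta d$ eigenvalues of $\nabla^2\E_s(m)$ are at most $\mu-2\sqrt{\nu''(|m|^2)}+2\varepsilon$. This number is therefore at least $-\delta$, and so
\[
\mu\ge2\sqrt{\nu''(|m|^2)}-3\varepsilon .
\]
In particular, $|m|^2=1-s+\mu/(4\Lambda)\ge1-s-\varepsilon$. Since $\nu''$ is non-decreasing, \eqref{eq:hess} gives
\[
\frac1{2d}\Delta\E_s(m)\ge\kappa(s):=\sqrt{\nu''\big((1-s-\varepsilon)_+\big)}-2\varepsilon .
\]
The function $\B(s)=\varepsilon-\int_s^1\kappa$ satisfies $\B+\delta\le1$ and $\B(1)\ge\E_1(0)$. It is thus a $\delta$-barrier, after increasing $L$ if necessary. Its final value satisfies $\B(0)\le-\ALG(\nu)+C_\nu\varepsilon$.

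By Theorem~\ref{t:main}, $\E(m_K)\le\B(0)+2\delta\le1$ with probability at least $1-1/\ell$. On this event, \eqref{eq:coerc} gives $\big||m_K|^2-1\big|\le C_\nu\Lambda^{-1/2}$. Therefore
\[
H(m_K/|m_K|)\le\E(m_K)+C_\nu\Lambda^{-1/2}\le-\ALG(\nu)+C_\nu(\varepsilon+\Lambda^{-1/2}).
\]
Choose $\varepsilon$ and $\Lambda_0$ so that the last error is at most $\epsilon/2$. The statement about individuals follows from Theorem~\ref{t:main}.iii), and the last statement follows from (F3).
\end{proof}

\subsection{Lower bounds and the role of crossover}

A counting argument shows that the total cost cannot be substantially reduced, and that the small number of generations is due to crossover.

\begin{proposition}\label{p:lower}
Let $N$, $K$ and the deterministic numbers $\sigma_k>0$ be arbitrary. Let the objective depend on $H$ in any way, and let $u>0$. Each of the following holds with probability at least $1-e^{-u}$.
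\begin{enumerate}[i)]
\item The algorithm \eqref{eq:GA}, started from the origin, satisfies
\[
H(m_K/|m_K|)\ge-\sqrt{2\nu(1)(NK\log4+u)/d}.
\]
\item Suppose instead that each child is a mutated copy of a single parent, chosen by any rule. Then every individual $X$ of generation $K$ satisfies
\[
H(X/|X|)\ge-\sqrt{2\nu(1)(K\log N+u)/d}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on the mutations and the draws of contestants, which are independent of $H$. In i), the run is determined by the outcomes of $2NK$ tournaments. So $m_K$ belongs to a fixed set of at most $4^{NK}$ points. In ii), $X$ is one of the $N^K$ sums $\sum_k\sigma_k\xi^{(k)}_{i_k}$. At a fixed unit vector, $H$ has law $\mathcal N(0,\nu(1)/d)$. A union bound concludes both cases.
\end{proof}

Reaching any fixed negative energy thus requires $NK=\Omega(d)$, whereas \eqref{eq:par} has $NK=d\,(\log d)^{O(1)}$. Without crossover, a population of polynomial size needs $\Omega(d/\log d)$ generations to produce an individual of such energy. With crossover, $\sqrt d\,(\log d)^{O(1)}$ generations suffice.

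\section{Conclusions}\label{sec:6}

We have analyzed a finite GA with rank selection, midpoint crossover and mutation cooling, on objectives with dimension-free $C^4$ bounds in large dimension. Crossover keeps the population near a Gaussian local equilibrium, and selection moves its centre along the smoothed gradient. Finite-size fluctuations prevent the centre from resting at saddle points with many unstable directions. Cooling then converts curvature into a decrease of the objective. On finite spherical mixtures without external field, this is enough to match the algorithms designed for the problem, and to approach the global minimum when $(\nu'')^{-1/2}$ is concave.

The results are asymptotic. The powers of $\log d$ in \eqref{eq:par} are large and have not been optimized, so they are not a recommendation for practical parameters. Lemmas~\ref{l:blend} and \ref{l:op} use the exact balance between binary tournaments and midpoint crossover. Larger tournaments, truncation selection and unequal blending weights would need a different argument. It also remains open to identify the step sizes $h_k$ in the limit, and to treat coordinate-swapping crossover on Ising spin glasses.

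\end{document}
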